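# Coded MapReduce Without the Aggregation Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded aggregated MapReduce (CAMR) runs many jobs together and spends about one intermediate value per output, provided that the Reduce functions are associative and commutative. We show that this hypothesis can be dropped if the placement is designed for it and enough jobs are run. We allow each server to store at most one of the $N$ subfiles of any job. For arbitrary Reduce functions of $T$-bit values, we give a one-round unicast shuffle that sends at most $1+\varepsilon$ bits per output bit, which is optimal up to $\varepsilon$. The replication and the number of servers are polynomial in $N$, $T$ and $1/\varepsilon$. The number of jobs is exponential.

We then determine the price of this generality for functions of multilinear rank at most $D$, in the worst case and for fixed $N$ and $\varepsilon$. The replication needed for unicast load $1+\varepsilon$ is $\Theta(\log D)$. For $N=2$, the number of jobs needed is $D^{1+o(1)}$. On a shared link, the optimal load at replication $r$ is $\Theta((\log D)/r)$, given enough jobs, at least $Nr$ servers, and $r$ above a constant multiple of $\log D$. The lower bounds cover nonlinear and interactive schemes.

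## I. Introduction

A MapReduce job [1] is split into subfiles that are processed on different servers. The resulting intermediate values are then shuffled to the servers that compute the outputs. A reducer typically receives much more than it outputs, and this traffic can dominate the running time.

Two remedies are well known. Coded distributed computing (CDC) [2] maps each subfile on $r$ servers and multicasts coded packets. This divides the traffic on a shared link by $r$, although each reducer still downloads all of its missing values. A *combiner* [1] merges values before they are sent, but needs an *aggregate* Reduce function, that is, an associative and commutative one. Compressed CDC [3] applies both remedies to a large batch of jobs. The CAMR scheme of Konstantinidis and Ramamoorthy [4], [5] uses resolvable designs to reach the same load with far fewer jobs.

Other schemes that avoid delivering individual values also rely on algebraic structure. Examples are gradient coding [6] and linearly separable computation [7], [8]. Distributed source coding suggests that some structure is necessary: for a broad class of functions of two separately encoded sources, computing the function costs as much as recovering the sources [9], [10].

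### A. Main contributions

We ask how far the class of functions in [4] can be enlarged. The answer is that it can be enlarged to all functions. Each encoder in [9] always observes the same argument, whereas a server that runs many jobs can observe different arguments in different jobs. We show that this freedom gives every Reduce function a combiner that operates across jobs (Theorem 1). To our knowledge, no earlier shuffle for general functions makes the download per output bit independent of the number and length of the intermediate values, unless whole jobs are stored on single servers.

We also show that dropping aggregation has a price, and we determine its order for a fixed number of subfiles. The shared-link load grows with the logarithm of the rank of the function (Theorem 2). For two subfiles, the number of jobs must be essentially linear in the rank (Theorem 3).

Our main new step is a recursion that halves the number of arguments of a function while losing only a constant factor in replication. It starts from the identity behind Beaver's multiplication protocol [11], with the data of other jobs in place of random masks. The other tools are known:

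- Lemma 4 is the coding idea of Ye and Abbe [6].
- Lemma 5 adapts design-based codes with disjoint recovery sets [12]. Fosli et al. [13] give a similar rate amplification for homomorphic secret sharing.
- Theorem 3 uses Behrend's sets [14] in the manner of Ruzsa and Szemerédi [15]. See [16] for a related use in coded caching.
- The converses use Lindsey's lemma [17] and a standard passage from XOR bounds to direct product bounds [18].

Savings from processing many instances together are also known for circuits [19] and conditional disclosure of secrets [20].

## II. Problem Formulation

We run $J$ jobs on servers $U_1,\dots,U_K$. Each job has $N\ge2$ subfiles and $K$ output functions. A server that stores subfile $n$ of job $j$ obtains the $T$-bit intermediate values $\nu_{k,n}^{(j)}$, $k\in[K]$, in the Map phase. For every $j$, server $U_k$ must output

$$\phi_k^{(j)}\big(\nu_{k,1}^{(j)},\dots,\nu_{k,N}^{(j)}\big)\in\mathbb F,\qquad \mathbb F=\mathbb F_{2^B}.$$

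The Reduce functions $\phi_k^{(j)}$ are known to all servers and may differ from one another. As in [2], the Map functions are arbitrary, so a scheme must be correct for all intermediate values. Logarithms are to base 2.

**Definition 1.** A placement is *dispersed* if no server stores two subfiles of the same job. It has *replication* $r$ if every subfile is stored on at least one and at most $r$ servers.

Some such restriction is needed, since a server that holds a whole job can evaluate any function of it. Dispersion is the strictest one. By contrast, each owner of a job in CAMR holds all but one of its batches.

**Definition 2.** A *shuffle* is a sequence of transmissions with predetermined senders, addressees and lengths. Each transmission depends on the sender's intermediate values and on what the sender has received. The shuffle has *one round* if only the intermediate values are used.

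The *communication load* $L$ is the number of transmitted bits divided by $JKB$. The *download load* $L_\downarrow$ is defined in the same way, with each bit counted once per addressee.

Thus $L$ is the shared-link load of [4], and $L_\downarrow$ is the load without multicast. We have $L\le L_\downarrow$, with equality for unicast shuffles.

**Definition 3.** A Reduce function $\phi$ has *rank at most $D$* if there are maps $a_n:\{0,1\}^T\to\mathbb F^D$ and an $N$-linear form $\Phi$ such that

$$\phi(\nu_1,\dots,\nu_N)=\Phi\big(a_1(\nu_1),\dots,a_N(\nu_N)\big).$$

Every function has rank at most $2^T$: map each string to its own unit vector. A sum has rank at most 2: take $a_n(\nu)=(1,\nu)$. By *the inner product* we mean the function $\langle\nu_1,\nu_2\rangle$, with $T=DB$ and $\nu_1,\nu_2\in\mathbb F^D$. It has rank at most $D$.

**Example 1.** Let $N=2$. Arrange $g^2$ jobs in a $g\times g$ grid, and suppose that a reducer wants $\langle x_u,y_u\rangle$ for every cell $u$. We use $2g$ servers.

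- The server of row $\rho$ stores the first subfile of the jobs in that row and the second subfile of all other jobs.
- The server of column $\kappa$ stores the second subfile of the jobs in that column and the first subfile of all other jobs.

Let $X_\rho$ be the sum of the $x$'s in row $\rho$, and let $Y_\kappa$ be the sum of the $y$'s in column $\kappa$. For $u=(\rho,\kappa)$,

$$\langle x_u,y_u\rangle=\langle X_\rho,Y_\kappa\rangle-\langle X_\rho,Y_\kappa-y_u\rangle-\langle X_\rho-x_u,y_u\rangle .$$

The row server can compute $X_\rho$ and the second term on the right. The column server can compute $Y_\kappa$ and the third term. Sending these takes $2gD+2g^2$ symbols, so the unicast load is $2+2D/g$. Delivering the missing vectors would have load at least $D$.

Our results are as follows. The placements that we construct do not depend on the Reduce functions.

**Theorem 1.** *Let $N,D\ge2$ and $0<\varepsilon\le1$. There are integers*

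$$r_0=O\!\big(N^7\varepsilon^{-1}(N\log D+\log\varepsilon^{-1})\big),$$

*$K_0$ and $J_0$, with $K_0$ and $\log J_0$ polynomial in $N$, $\log D$ and $1/\varepsilon$, such that the following holds. For every $K\ge K_0$, some dispersed placement of $J_0$ jobs with replication $r_0$ admits a one-round unicast shuffle of load at most $1+\varepsilon$ for all Reduce functions of rank at most $D$. With $D=2^T$, this covers all Reduce functions.*

*For every integer $R\ge1$ and $K\ge RK_0$, replication $Rr_0$ and sufficiently many jobs give $L\le(1+\varepsilon)/R$ and $L_\downarrow\le1+\varepsilon$ together.*

*Conversely, $L_\downarrow\ge1$ on every dispersed placement, even for sums.*

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $N\ge2$, $D\ge8$, $r\ge cN^5\log D$ and $K\ge Nr$. For some $J$, a dispersed placement with replication $r$ admits a one-round shuffle with*

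$$L\le cN^8\,\frac{\log D}{r}$$

*for all Reduce functions of rank at most $D$.*

*Conversely, for $D\ge8$ and any $N,K,J,r$, every shuffle for the inner product on a dispersed placement with replication $r$ has*

$$L\ge\min\Big\{\frac13,\ \frac{\lfloor\log D\rfloor-2}{12r}\Big\}.\tag{1}$$

**Theorem 3.** *Let $N=2$ and fix $0<\varepsilon\le1$. The unicast load $1+\varepsilon$ of Theorem 1 is achievable with $J=D\,2^{O(\sqrt{\log D})}$ jobs, replication $O(\log D)$, and any $K\ge K_0$, where $K_0=O(\log^2D)$.*

*Conversely, for any $N,K,J,r$, every shuffle for the inner product on a dispersed placement with replication $r$ has*

$$L\ge(D-1)\max\{1/J,\ 4^{-r}\}.\tag{2}$$

By (2), constant load requires $J=\Omega(D)$ and $r\ge\frac12\log D-O(1)$. So for fixed $N$ and $\varepsilon$, the replication in Theorem 1 has the optimal order in $D$.

## III. Description of the Scheme

We first describe how one reducer is served without using its local data. An *instance* consists of $N$ arguments in $\mathbb F^D$ and a known $N$-linear form. Its *value* is the form evaluated at the arguments.

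**Definition 4.** A *combiner* with replication $r$ assigns the arguments of $J$ instances to a set of *mappers*. Each argument goes to between one and $r$ mappers, and no mapper gets two arguments of one instance. Each mapper sends one message, and a collector recovers all $J$ values from the messages alone. The assignment and the message lengths do not depend on the forms. The *cost* is the number of symbols of $\mathbb F$ sent, divided by $J$.

Suppose a combiner has $K_0$ mappers and $K\ge K_0$. Running it once for each reducer gives a one-round unicast shuffle, on a dispersed placement, whose load is at most the cost.

We need the Gilbert–Varshamov bound in the following form. It is proved in the Appendix.

**Lemma 1.** *For every $n$, there is a binary code of length $n$ with minimum distance at least $n/4$ and at least $2^{n/6}$ words.*

### A. Job assignment and file placement

Let $m=2^h$ be the least power of two with $m\ge N$. We may assume that each instance has $m$ arguments. To arrange this, add dummy arguments equal to the first unit vector, and multiply the form by their first coordinates.

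Fix $0<\delta\le1$ and set

$$\Delta=D^{m/2},\qquad a=\big\lceil\log(2m^4\Delta/\delta)\big\rceil,\qquad K_1=m^5a.$$

Note that $a=O(N\log D+\log\delta^{-1})$. We use $K_1$ mappers. For $0\le\ell\le h$, define

$$m_\ell=\frac m{2^\ell},\qquad D_\ell=D^{2^\ell},\qquad s_\ell=\frac{m^4a}{4^\ell},\qquad g_\ell=2^{3^\ell a}.$$

**Definition 5.** A *pattern of level $\ell$* is a tuple $(S_1,\dots,S_{m_\ell})$ of disjoint sets of $s_\ell$ mappers each. A *term of level $\ell$* with this pattern is a known $m_\ell$-linear form evaluated at vectors $z_1,\dots,z_{m_\ell}\in\mathbb F^{D_\ell}$, where every mapper in $S_i$ can compute $z_i$.

An *orbit* is a family of $K_1!$ terms, indexed by the permutations $\sigma$ of the mappers, in which term $\sigma$ has pattern $\sigma(P)$ for some fixed pattern $P$.

The permutations act transitively on the patterns of a level. Hence we can reindex an orbit so that $P$ is any pattern we choose.

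We take $J_1=g_{h-1}^2K_1!$ instances and place their arguments so that they form $g_{h-1}^2$ orbits of level 0. The replication is $s_0=m^4a$.

### B. Map phase

The next lemma pairs off the arguments of a term. Its point is that two arguments taken from *different* terms can be known to many common mappers.

**Lemma 2.** *Let $\ell<h$ and $g=g_\ell$. The terms in any $g^2$ orbits of level $\ell$ can be arranged into $K_1!$ grids of size $g\times g$ with the following properties.*

1. *The term in cell $u$ equals $\langle x_u,y_u\rangle$ for some $x_u,y_u\in\mathbb F^\Delta$.*
2. *Every coordinate of $x_u$ or $y_u$ is a term of level $\ell+1$. So is $\langle x_v,y_w\rangle$ for any distinct cells $v,w$ of one grid.*
3. *The terms listed in 2) form $g^2(g^2-1+2\Delta)$ orbits.*

*Proof.* Since $m^4=16^h\ge12^{\ell+1}$, we have $s_\ell/6\ge2\cdot3^\ell a$. By Lemma 1, we can give the $g^2$ cells distinct words $c_u\in\{0,1\}^{s_\ell}$ at pairwise distance at least $s_\ell/4=s_{\ell+1}$.

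Label $m_\ell s_\ell\le K_1$ of the mappers by triples $(i,t,b)$, where $i\in[m_\ell/2]$, $t\in[s_\ell]$ and $b\in\{0,1\}$. Let $P_u$ be the pattern

$$S^u_{2i-1}=\{(i,t,c_u(t)):t\in[s_\ell]\},\qquad S^u_{2i}=\{(i,t,1-c_u(t)):t\in[s_\ell]\}.$$

Assign one orbit to each cell $u$, and index it so that its term $\sigma$ has pattern $\sigma(P_u)$. Grid $\sigma$ consists of the terms with index $\sigma$.

Fix a grid, and write its term $u$ as $\Phi_u(z^u_1,\dots,z^u_{m_\ell})$. Put

$$x_u=z_1^u\otimes z_3^u\otimes\cdots\otimes z_{m_\ell-1}^u .$$

This vector has length $D_\ell^{m_\ell/2}=\Delta$. Expanding $\Phi_u$ in its odd-numbered arguments gives a coefficient vector $y_u$ that satisfies 1).

Each coordinate of $x_u$ is multilinear in the odd-numbered arguments, and each coordinate of $y_u$ is multilinear in the even-numbered ones. After we pad the arguments with zeros and shrink their sets of mappers, these coordinates are terms of level $\ell+1$.

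For $v\ne w$,

$$\langle x_v,y_w\rangle=\Phi_w(z_1^v,z_2^w,z_3^v,z_4^w,\dots).$$

This is a multilinear form in the $m_\ell/2$ vectors $z_{2i-1}^v\otimes z_{2i}^w\in\mathbb F^{D_{\ell+1}}$. The $i$-th of these vectors is known to the mappers in $\sigma(S^v_{2i-1}\cap S^w_{2i})$. These sets are disjoint for different $i$. Their size is the distance between $c_v$ and $c_w$, which is at least $s_{\ell+1}$. Shrinking them to size $s_{\ell+1}$ proves 2).

Finally, choose all the shrunken sets before applying $\sigma$. As $\sigma$ varies, each of the $g^2(g^2-1)$ pairs $(v,w)$ and each of the $2g^2\Delta$ coordinates then gives one orbit. ∎

In each grid, let $X_\rho$ be the sum of the $x_v$ in row $\rho$, and let $Y_\kappa$ be the sum of the $y_w$ in column $\kappa$. We call the $2g\Delta$ coordinates of these vectors the *opened entries* of the grid. Row $\rho$ and column $\kappa$ meet only in $u=(\rho,\kappa)$, so

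$$\langle x_u,y_u\rangle=\langle X_\rho,Y_\kappa\rangle-\sum_{\substack{v\in\text{row }\rho,\ w\in\text{column }\kappa\\ v\ne w}}\langle x_v,y_w\rangle .\tag{3}$$

Call a quantity a *$d$-local sum* if it is a sum of elements of $\mathbb F$, each of which can be computed by some $d$ mappers. Iterating (3) reduces all the instances to local sums.

**Lemma 3.** *Let $d=s_h=m^2a$. There are $d$-local sums $Z_1,\dots,Z_{J_1}$, a list $\omega$ of at most $\delta m^{-3}J_1$ further $d$-local sums, and functions $G_j$ such that*

$$\text{value of instance }j=G_j(\omega)+Z_j.\tag{4}$$

*The number of summands in these sums, and the mappers that compute them, do not depend on the forms.*

*Proof.* Apply Lemma 2 to all terms of level $0$, then to all the resulting terms of level $1$, and so on up to level $h-1$. This is possible because, by 3), the number of orbits at each level is a multiple of $g_{h-1}^2$, and hence of $g_\ell^2$. A term of level $h$ has a single argument, so $d$ mappers can compute it.

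We define *local parts* by downward recursion.

- The local part of a term of level $h$ is the term itself.
- For a term of lower level, it is minus the sum of the local parts of the terms $\langle x_v,y_w\rangle$ in (3).
- An entry opened at level $\ell$ is a sum of terms of level $\ell+1$. Its local part is the sum of their local parts.

All local parts are $d$-local sums, and their structure depends only on the patterns. Let $\omega$ list the local parts of all opened entries.

We claim that every term differs from its local part by a function of $\omega$. This is clear at level $h$. Suppose it holds at level $\ell+1$. Then every entry opened at level $\ell$ is a function of $\omega$, because its own local part appears in $\omega$. Identity (3) now gives the claim at level $\ell$. At level $0$, the claim is (4).

It remains to count the opened entries. Since $2\Delta\le g_\ell$, passing from level $\ell$ to level $\ell+1$ multiplies the number of terms by at most $2g_\ell^2$. So level $\ell$ has at most

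$$J_1\prod_{i<\ell}2g_i^2=J_1\,2^{\ell-a}g_\ell$$

terms. It opens $2\Delta/g_\ell$ entries per term. The total is at most

$$J_1\sum_{\ell<h}2^{\ell+1-a}\Delta\le2m\Delta2^{-a}J_1\le\delta m^{-3}J_1.\qquad∎$$

### C. Shuffle phase

The messages are built in three layers of coding, all within a single round.

**1) Layer 1: sending local sums.** We say that a combiner for $J$ instances has *type $(C,\delta)$* if the following hold. Mapper $s$ sends a pair of vectors $(M_s,M'_s)$. The $M_s$ have total length at most $CJ$, and the $M'_s$ have total length at most $\delta J$. The vector of values equals

$$G(M'_1,M'_2,\dots)+\sum_s\Lambda_sM_s,\tag{5}$$

where the $\Lambda_s$ are $\mathbb F$-linear maps that do not depend on the forms. The next lemma is proved in the Appendix.

**Lemma 4.** *Let $J_1$ instances be assigned to $K_1\ge2$ mappers as in Definition 4. Suppose that (4) holds, where the $Z_j$ and the at most $\eta J_1$ entries of $\omega$ are $d$-local sums whose structure does not depend on the forms. Then $d\lceil\log K_1\rceil$ copies of the assignment, on the same mappers, admit a combiner of type $(K_1/d,\ \eta K_1/d)$.*

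In our construction $K_1/d=m^3$. Lemmas 3 and 4 therefore give a combiner of type $(m^3,\delta)$ with replication $m^4a$. Its cost is already independent of $D$.

**2) Layer 2: reducing the cost to nearly one.** Here we use a resolvable design whose points are copies of the combiner.

**Lemma 5.** *Consider a combiner of type $(C,\delta)$ with $K_1$ mappers, $J'$ instances and replication $r$. Let $g\ge2$ be an integer and let $p\ge\max\{g,K_1\}$ be a prime. Then there is a combiner with $p(g+K_1)$ mappers, $gpJ'$ instances, replication $gr$ and cost at most $1+C/g+\delta$.*

*Proof.* Take one copy of the given combiner for each point of $\{0,\dots,g-1\}\times\mathbb Z_p$. For $s\in[K_1]$, the *$s$-lines* are the sets

$$\{(i,b+si):0\le i<g\},\qquad b\in\mathbb Z_p.$$

For each $s$ they form a parallel class. Two distinct points lie on at most one common line.

We use one new mapper for each line and one for each point. The mapper of an $s$-line plays the role of mapper $s$ in the $g$ copies on that line. For every $s$, the mapper of a point $u$ plays role $s$ in all copies $v\ne u$ on the $s$-line through $u$. No new mapper has two roles in one copy, and each role is played by exactly $g$ new mappers. So the assignment satisfies Definition 4 with replication $gr$.

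Write $M_s^v$ for the message $M_s$ of copy $v$. The mapper of an $s$-line sends the messages $M'_s$ of its copies, together with the single vector $\sum_vM_s^v$. The mapper of point $u$ sends the $J'$ symbols

$$\sum_s\Lambda_s\sum_{\substack{v\ne u\\ v\text{ on the }s\text{-line through }u}}M_s^v .$$

The collector applies $\Lambda_s$ to the sum received from the $s$-line through $u$, adds over $s$, and subtracts the message of $u$. This leaves $\sum_s\Lambda_sM_s^u$, so it can evaluate (5) for copy $u$.

At most $gp\delta J'+pCJ'+gpJ'$ symbols are sent. Dividing by $gpJ'$ gives the stated cost. ∎

**3) Layer 3: multicast.** This layer is optional. It applies the group exchange of [2] and [4, Lemma 2] to the messages of a combiner. The proof is in the Appendix.

**Lemma 6.** *Consider a combiner with $K_0\ge2$ mappers, replication $r$ and cost $C$. For every integer $R\ge1$ and $K\ge RK_0$, some number of jobs admits a dispersed placement with replication $Rr$ and a one-round shuffle with $L\le C/R$ and $L_\downarrow\le C$.*

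### D. Reduce phase

Each reducer undoes the layers in reverse order and obtains $\omega$ and the $Z_j$. It recovers the opened entries from level $h-1$ down to level $0$, as in the proof of Lemma 3. It then evaluates (4).

## IV. Communication Load Analysis

### A. Achievability in Theorem 1

Take $\delta=\varepsilon/2$ and $g=\lceil2m^3/\varepsilon\rceil$. By Bertrand's postulate, there is a prime $p$ between $\max\{g,K_1\}$ and $2\max\{g,K_1\}$. Apply Lemma 5 to the combiner of type $(m^3,\delta)$. The cost is at most $1+\varepsilon$, and

$$r_0=gm^4a,\qquad K_0=p(g+K_1),\qquad J_0=gp\,d\lceil\log K_1\rceil\,g_{h-1}^2K_1!.$$

Since $m<2N$, these have the stated sizes. The assertion about $R$ follows from Lemma 6. ∎

If balanced storage is required, we can repeat the scheme for the $K$ cyclic shifts of the servers. Every server then stores the same fraction $\mu\le r_0/K$ of the data.

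### B. Achievability in Theorem 2

Take $\delta=1$ and omit Layer 2. The combiner has cost at most $m^3+1$, replication $s_0=m^4a=O(N^5\log D)$, and $ms_0$ mappers.

If the constant $c$ is large enough, then $r\ge2s_0$. Put $R=\lfloor r/(2s_0)\rfloor$, so that $R\ge r/(4s_0)$. We have $Rs_0\le r$ and $Rms_0\le mr/2\le K$. Lemma 6 gives

$$L\le\frac{4(m^3+1)s_0}{r}=O\Big(\frac{N^8\log D}{r}\Big).\qquad∎$$

### C. Achievability in Theorem 3

For $N=2$, the permutations are unnecessary and the grid can be replaced by a more economical design. Behrend's theorem [14] gives $M\le D\,2^{O(\sqrt{\log D})}$ and a set $S\subset\mathbb Z_M$ of size $D$ such that

$$v,w,s\in S\ \text{ and }\ v+w=2s\quad\Longrightarrow\quad v=w=s.\tag{6}$$

(Take a set of integers in $[0,M/2)$ with no nontrivial three-term progression.)

Let $f=\lceil32/\varepsilon\rceil$. Index $J_1=Mf^2$ instances by $u=(z,\rho,\kappa)\in\mathbb Z_M\times[f]^2$. After absorbing its bilinear form into the second argument, instance $u$ has value $\sum_{s\in S}x_u[s]\,y_u[s]$. For $\alpha,\beta\in\mathbb Z_M$, define

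$$X_{\rho,\alpha}=\sum_{\kappa'\in[f]}\sum_{v\in S}x_{(\alpha-v,\rho,\kappa')}[v],\qquad Y_{\kappa,\beta}=\sum_{\rho'\in[f]}\sum_{w\in S}y_{(\beta+w,\rho',\kappa)}[w].$$

For $u=(z,\rho,\kappa)$, we have

$$\sum_{s\in S}X_{\rho,z+s}Y_{\kappa,z-s}=\sum_{s,v,w,\rho',\kappa'}x_{(z+s-v,\rho,\kappa')}[v]\;y_{(z-s+w,\rho',\kappa)}[w].\tag{7}$$

The two factors of a summand on the right belong to the same instance exactly when $\rho'=\rho$, $\kappa'=\kappa$ and $v+w=2s$. By (6), these summands add up to the value of $u$. Every other summand involves two different instances.

Put $n=12\lceil\log J_1\rceil$. Use Lemma 1 to give the instances distinct words $c_u\in\{0,1\}^n$ at pairwise distance at least $n/4$. Take $K_1=2n$ mappers, labelled $(t,b)$. For each $t\in[n]$, give the first argument of $u$ to $(t,c_u(t))$ and the second to $(t,1-c_u(t))$.

Every summand of (7) that involves two different instances is then known to at least $d=n/4$ mappers. The $2Mf$ quantities $X_{\rho,\alpha}$ and $Y_{\kappa,\beta}$ are also $d$-local sums. Taking them as $\omega$, we see that (4) holds with $\eta=2/f$. Lemma 4 gives a combiner of type $(8,\varepsilon/2)$.

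Finally, apply Lemma 5 with $g=\lceil16/\varepsilon\rceil$ and a prime $p\le2\max\{g,K_1\}$. The cost is at most $1+\varepsilon$. For fixed $\varepsilon$, the replication is $gn=O(\log D)$ and there are $O(\log^2D)$ mappers. The number of jobs is $M$ times a polylogarithmic factor. ∎

## V. Lower Bounds

The converse in Theorem 1 is immediate. Fix the values known to a reducer. It lacks a subfile of every job, so its $J$ sums can still take all $2^{JB}$ values. It must therefore receive at least $JB$ bits.

For (1) and (2), we let every server hear the whole transcript, which can only help. The transcript has $\lambda=LJKB$ bits. We set the values of subfiles $3,\dots,N$ to zero. For a pair $e=(k,j)$, write $x_e=\nu_{k,1}^{(j)}$ and $y_e=\nu_{k,2}^{(j)}$.

Let $\psi(z)=(-1)^{\operatorname{Tr}z}$, where $\operatorname{Tr}$ is the trace from $\mathbb F$ to $\mathbb F_2$. Lindsey's lemma states that for independent uniform $x,y\in\mathbb F^M$ and real functions $\alpha,\beta$,

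$$\big|\mathbb E\,\alpha(x)\beta(y)\psi(\langle x,y\rangle)\big|\le|\mathbb F|^{-M/2}\big(\mathbb E\alpha^2\cdot\mathbb E\beta^2\big)^{1/2}.\tag{8}$$

It follows from Cauchy–Schwarz and the orthogonality of characters.

The *owners* of a job are the at most $2r$ servers that store its first or second subfile. Suppose a set $W$ of servers is coloured red and blue. We call a job *separated* if, within $W$, all holders of its first subfile are red and all holders of its second subfile are blue. The placement is dispersed, so a uniformly random colouring separates a job that has $t$ owners in $W$ with probability $2^{-t}$.

### A. Proof of (2)

Let $W$ contain all the servers. Some colouring separates $J'\ge\max\{1,4^{-r}J\}$ jobs. Set the values of the other jobs to zero. This leaves $n=KJ'$ pairs $e$. The red servers see only their $x$'s, and the blue servers see only their $y$'s.

Fix a transcript and the $n$ outputs. The inputs that produce them form a product set $\mathcal X\times\mathcal Y$, since every transmission or output is determined by the preceding transcript together with either the $x$'s or the $y$'s.

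On this set, $\sum_e\langle x_e,y_e\rangle$ is constant. Applying (8) to the indicators of $\mathcal X$ and $\mathcal Y$ shows that the set has density at most $|\mathbb F|^{-nD}$. At most $2^\lambda|\mathbb F|^n$ such sets cover all the inputs. Hence $\lambda\ge n(D-1)B$, that is, $L\ge(D-1)J'/J$. ∎

### B. Proof of (1)

Bound (2) is negligible when $r\gg\log D$, because a single colouring separates too few jobs. Instead, we restrict attention to a small set of reducers and use a different colouring for each linear combination of their outputs.

Let $t=\lfloor\log D\rfloor-2\ge1$. Given a set $W$ of servers, call $(k,j)$ *good* if $U_k\in W$ and job $j$ has at most $t$ owners in $W$.

If $t>4r$, take all the servers as $W$. Then all $KJ$ pairs are good.

Otherwise, put each server in $W$ independently with probability $t/(4r)$. Conditional on $U_k\in W$, the expected number of other owners of job $j$ in $W$ is at most $t/2$. By Markov's inequality, $(k,j)$ is then good with probability at least $1/2$. So some $W$ has at least $tKJ/(8r)$ good pairs.

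Fix $W$ accordingly, and let $n$ be the number of good pairs. It suffices in both cases to prove

$$\lambda\ge\tfrac23\,nB.\tag{9}$$

Choose $x_e,y_e$ independently and uniformly for the good pairs, and set all other values to zero. Fix a string $w\in\{0,1\}^\lambda$. For a good pair $e=(k,j)$, let $f_e$ be the output for job $j$ that $U_k$ computes from its own values and the transcript $w$. (Define it arbitrarily if these are inconsistent.)

Let $E_w$ be the event that $f_e=\langle x_e,y_e\rangle$ for all good $e$. By the orthogonality of characters,

$$\Pr(E_w)=|\mathbb F|^{-n}\sum_{\gamma\in\mathbb F^n}\mathbb E\,\psi\Big(\sum_e\gamma_e\big(\langle x_e,y_e\rangle-f_e\big)\Big).\tag{10}$$

Consider a vector $\gamma$ with $v$ nonzero entries. By averaging, some colouring of $W$ separates the jobs of at least $2^{-t}v$ of the pairs in its support. Condition on all variables except the $x_e,y_e$ of those pairs.

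No red server sees any remaining $y_e$, and no blue server sees any remaining $x_e$. Every $f_e$ is computed by a server of $W$. So the factors $\psi(-\gamma_ef_e)$ combine into a product $\alpha(x)\beta(y)$ of two $\pm1$-valued functions.

Absorb the nonzero scalars $\gamma_e$ into the remaining $y_e$, and apply (8) with $M\ge D2^{-t}v\ge4v$. The conditional expectation has absolute value at most $|\mathbb F|^{-2v}$. The same bound therefore holds for the expectation in (10). Summing over $\gamma$ gives

$$\Pr(E_w)\le|\mathbb F|^{-n}\Big(1+\frac{|\mathbb F|-1}{|\mathbb F|^2}\Big)^n\le\Big(\frac5{4|\mathbb F|}\Big)^n\le|\mathbb F|^{-2n/3}.$$

Every input belongs to $E_w$ for its own transcript $w$. Thus $1\le2^\lambda|\mathbb F|^{-2n/3}$, which is (9). ∎

## VI. Comparison With Other Schemes

CAMR uses $K=kq$ servers. Counting each packet once per addressee, its three stages deliver $kB$, $(q-1)kB$ and $(K-k)B$ bits per job. Its download load is therefore $2-1/q$. The table compares it with CDC, run on a symmetric dispersed placement, and with our schemes.

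| Scheme | Reduce functions | Share of a job on one server | $L$ | $L_\downarrow$ |
|---|---|---|---|---|
| CAMR [4] | aggregate | $\frac{k-1}{k}$ | $\frac{k(q-1)+1}{q(k-1)}$ | $2-\frac1q$ |
| CDC [2] | all | $\frac1N$ | $\frac{NT}{Br}\left(1-\frac rK\right)$ | $\ge\frac{(N-1)T}{B}$ |
| Theorem 1 | all | $\frac1N$ | $\le\frac{1+\varepsilon}{R}$ | $\le1+\varepsilon$ |
| Theorem 2 | rank at most $D$ | $\frac1N$ | $O\!\left(\frac{N^8\log D}{r}\right)$ | $O(N^3)$ |

For the inner product with fixed $N$, CDC has load of order $D/r$. In the range of Theorem 2, the optimum is of order $(\log D)/r$, an exponential improvement in $D$. Sums have load at most $N/r$, so the factor $\log D$ is a real cost of giving up aggregation. For unrestricted functions, where $D=2^T$, Theorem 2 does not improve the shared-link load of CDC. The gain in that case is the optimal download load of Theorem 1.

Our general scheme needs far more jobs and replicas than CAMR, and we have not tried to limit its computation. We have proved the number of jobs nearly optimal only for $N=2$. For the class of all functions of $T$-bit values, with $N$ and $\varepsilon$ fixed, our bounds place the replication needed for unicast load $1+\varepsilon$ between $\Omega(\log(T/B))$ and $O(T)$. Closing this gap remains open.

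## Appendix

### Proof of Lemma 1

By Hoeffding's inequality, at most $2^ne^{-n/8}$ words lie at distance less than $n/4$ from a given word. A greedy choice therefore produces at least $e^{n/8}\ge2^{n/6}$ codewords. ∎

### Proof of Lemma 4

Let $\tau=\lceil\log K_1\rceil$, and let $\mathbb K$ be the extension of $\mathbb F$ of degree $\tau$. Choose distinct elements $\theta_1,\dots,\theta_{K_1}\in\mathbb K$ and put

$$e_s=(1,\theta_s,\dots,\theta_s^{d-1}).$$

Any $d$ of these vectors form a basis of $\mathbb K^d$.

Consider one of the local sums. For each of its summands, stack the $d\tau$ copies into a vector $v\in\mathbb F^{d\tau}\cong\mathbb K^d$. This vector is known to a set $S$ of $d$ mappers. Each of them can compute the unique expansion $v=\sum_{s\in S}\gamma_se_s$.

Mapper $s$ adds its coefficients $\gamma_s$ over all the summands and sends the total $\Gamma_s\in\mathbb K$. Then $\sum_s\Gamma_se_s$ is the stacked local sum. Thus $K_1\tau$ symbols of $\mathbb F$ convey $d\tau$ local sums, and the decoding map is linear and independent of the forms.

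Let $M_s$ collect the totals for the $Z_j$, and let $M'_s$ collect those for $\omega$. Then (4) takes the form (5), with the stated lengths. ∎

### Proof of Lemma 6

Let the combiner have $J'$ instances, and let its messages contain $b\le CJ'B$ bits in total. Fix disjoint sets $H_1,\dots,H_{K_0}$ of $R$ servers each. For each permutation $\sigma$ of the $K$ servers, take $J'$ jobs and let every server in $\sigma(H_s)$ play mapper $s$ for them. This placement of $K!J'$ jobs is dispersed and has replication $Rr$.

Consider a set $H$ of $R$ servers and a reducer $U_k\notin H$. Concatenate the messages intended for $U_k$ over all $(\sigma,s)$ with $\sigma(H_s)=H$. The resulting chunk is known to every server in $H$. It has $b'=R!(K-R)!\,b$ bits, which is a multiple of $R$. Split it into $R$ equal packets, one for each member of $H$. A reducer computes for itself the messages of any set that contains it.

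Now take a group of $R+1$ servers. Each member needs one chunk that the other $R$ members know. Each member sends to the others the XOR of the $R$ packets assigned to it. Every addressee knows all of these packets except its own, and so recovers its whole chunk after receiving $b'$ bits in the group.

The total number of bits sent is

$$\binom K{R+1}\frac{R+1}{R}\,b'=\frac{K!\,(K-R)\,b}{R},$$

and the number received is $R$ times as large. Dividing by $K!J'KB$ gives $L\le C/R$ and $L_\downarrow\le C$. ∎
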